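# On the symmetries of optimal circle packings in a square, and how to break them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Costa, Hansen and Liberti proved that the variable permutations preserving the standard formulation for packing $n$ equal circles in a square form the group $C_2\times S_n$. We determine the symmetries of the set of optimal packings itself. For $n=3$ and every $n\ge5$, the only signed permutations preserving this set are relabellings combined with symmetries of the square; this fails for $n=2,4$. For all sufficiently large $n$, every affine map preserving the set acts on it in the same way. We then give at most $4n$ linear constraints which cut out a fundamental domain for this group. In a model of spatial Branch-and-Bound with variable branching, McCormick relaxations and a fixed relative gap of at most 10%, the smallest search tree with these constraints has $\Theta(n)$ leaves. Each of the three narrowings of Costa, Hansen and Liberti needs $2^{\Omega(\sqrt n)}$ leaves.

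*Keywords:* circle packing, solution group, affine symmetry, narrowing, spatial Branch-and-Bound

## 1. Introduction

This paper is about the symmetries of the following problem [1, 2].

> Packing Equal Circles in a Square (PECS). Given an integer $n\ge2$, find the largest $r$ for which the unit square contains $n$ non-overlapping circles of radius $r$.

Relabelling the circles, or applying one of the eight symmetries of the square, turns an optimal packing into another one. These operations form a group $G=D_4\times S_n$. We ask whether there are further symmetries, and how much a spatial Branch-and-Bound (sBB) algorithm can gain by breaking those that exist.

### 1.1. Approaches to symmetry

The *formulation group* of a mathematical program consists of the variable permutations which preserve its objective and its list of constraints [3]. Costa, Hansen and Liberti [1, Thm. 1] proved that for the PECS this group is $C_2\times S_n$. They also proposed three families of Symmetry Breaking Constraints (SBCs), called weak, strong and mixed. Each gives a *narrowing*, that is, a reformulation which keeps at least one global optimum. The effect on sBB was measured experimentally.

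Anstreicher [4] combined order constraints with bounds that place half of the points in one half of the square and a quarter of them in one quadrant. Khajavirad [5] proved his conjectures on the resulting root relaxations. Hojny [6] extended automatic symmetry detection to signed permutations, which include the reflections of the square. Berthold et al. [7] sort the centres along a generic direction and constrain their centroid. Hojny and Liberti [8] study rotation symmetries and range tightening for distance constraints.

### 1.2. The solution group

The formulation group is a computable subgroup of the *solution group*, which consists of the permutations preserving the set of global optima [3]. Any symmetry of that set can be broken, whether or not the constraints display it. For the PECS the set of optima is known only for a few dozen values of $n$, and we know of no earlier determination of its symmetries for general $n$. Friese and Ladisch [9] describe the affine symmetries of generic orbits of finite groups, but optimal packings need not be generic or form a single orbit.

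Sets of packings can have unexpected linear symmetries. Take all labelled configurations obtained by deleting one point from a square grid of $n+1$ points centred at the origin. The deleted point is minus the sum of the others, so $S_{n+1}$ acts linearly on this set. We shall have to exclude such a "hidden point" for optimal packings.

### 1.3. Contents and contributions

Sect. 2 fixes the formulation and the sBB model. Sect. 3 contains our main results.

- For $n=3$ and all $n\ge5$, the signed permutations preserving the set of optima form exactly $G$ (Thm. 1). In particular the solution group is $C_2\times S_n$, which strengthens [1, Thm. 1]. Both statements are false for $n=2,4$.
- For all sufficiently large $n$, every affine symmetry of the set of optima is induced by $G$ (Thm. 2). We do not compute the threshold.
- A system of at most $4n$ *nested* SBCs defines a fundamental domain for $G$ (Thm. 3).

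Sect. 4 gives the following sizes for the smallest sBB tree, in the model of Sect. 2.2 with a fixed relative gap $\varepsilon\le1/10$.

| SBCs | Leaves |
|---|---|
| weak | $2^{\Theta(n)}$ |
| mixed, block length $L\ge2$ | $2^{\Omega(\sqrt n+n/L)}$ |
| strong | $2^{\Theta(\sqrt n)}$ |
| nested | $\Theta(n)$ |
| any linear system meeting every $G$-orbit | $\Omega(n)$ |

The nested SBCs follow Bentley's $k$-d trees [10]. Our exponential estimates adapt the adversary and halving arguments used by Dantchev, Galesi and Martin [11] for the binary pigeonhole principle.

## 2. The formulation

Let $Q=[-1,1]^2$. A *configuration* is an element $p=(p_1,\dots,p_n)$ of $Q^n$. We write $p_i=(x_i,y_i)$ and denote the centroid by $(\bar x,\bar y)$. We use the point packing formulation

$$\max\{\alpha \mid p\in Q^n,\ \ |p_i-p_j|^2\ge\alpha\ \text{ for all } i<j\}. \tag{1}$$

Let $m=m_n$ be the optimal minimum distance, and let $\mathcal G$ be the compact set of optimal configurations.

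If $r^*$ is the optimal radius, the optimal PECS centres are $(\frac12,\frac12)+(\frac12-r^*)p_i$ with $p\in\mathcal G$. The two sets of optima therefore have the same affine symmetries. They also have the same permutation symmetries: by Lemma 1(c) below, the radius is the only PECS variable which is constant on the optima, so it cannot be moved.

### 2.1. Optimal configurations

We use Oler's inequality [12, 13]. If a compact convex planar set of area $A$ and perimeter $P$ contains $k$ points with pairwise distances at least $d$, then

$$k\le \frac{2A}{\sqrt3\,d^2}+\frac{P}{2d}+1. \tag{2}$$

All asymptotic estimates refer to $n\to\infty$ and are uniform over $\mathcal G$.

**Lemma 1.** *Let $p\in\mathcal G$.*

(a) *We have $nm^2\ge 8/\sqrt3$ and $nm^2\to8/\sqrt3$.*

(b) *Every axis-parallel rectangle of area $A$ in $Q$ contains $nA/4+O(\sqrt n)$ points of $p$. Consequently $\bar x,\bar y=O(n^{-1/2})$ and $\frac1n\sum_i x_i^2\to\frac13$.*

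(c) *Every side of $Q$ contains a point of $p$.*

*Proof.* (a) A random translate of the hexagonal lattice with squared spacing $8/(\sqrt3n)$ has on average $n$ points in $Q$. This gives the inequality. Then (2) gives $n\le8/(\sqrt3m^2)+O(\sqrt n)$, and the limit follows.

(b) The upper estimate follows from (2) and (a). For the lower estimate, apply the upper one to at most four rectangles tiling the complement. The moments are obtained by integrating the distribution functions of the coordinates.

(c) Suppose that $p$ misses the top side. Relabel so that $y_1\le\dots\le y_n$, and replace $y_i$ by $y_i+it$ for a small $t>0$. All distances increase strictly, a contradiction. □

**Lemma 2.** *If $n\ge5$, two adjacent sides of $Q$ together contain fewer than $n/2+1$ points of any $p\in\mathcal G$.*

*Proof.* Otherwise $\lceil n/2\rceil+1$ points lie on a path of length 4, so $m\le4/\lceil n/2\rceil$. For $n\ge14$ this contradicts Lemma 1(a). Known packings [2], scaled to $Q$, give

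$$m_5>1.41,\quad m_6>1.2,\quad m_8>1.03,\quad m_{10}>0.84,\quad m_{13}>0.73.$$

Since $m_n$ is nonincreasing, only $n=6$ remains. In that case no side holds three points, so each of the two sides holds two and their common corner is empty. Each side then has a point within $2-m$ of that corner. Hence $m\le\sqrt2(2-m)$, which contradicts $m>1.2$. □

The next lemma moves points to the boundary, in the spirit of Locatelli and Raber [14].

**Lemma 3.** *For large $n$, some $p\in\mathcal G$ has two points with $|x_i|=|x_j|=1$ and $|y_i-y_j|\ge1$.*

*Proof.* Start from any optimum. For each corner $w\in\{\pm1\}^2$ in turn, take a point maximizing $w\cdot p_i$ and move it in direction $w$ until it is on the boundary. No distance decreases. By Lemma 1(b), the moved point is within $o(1)$ of $w$.

If one of the two upper points and one of the two lower points so obtained lie on vertical sides, we are done. Otherwise both upper points, or both lower points, lie on a horizontal side, and we exchange the axes. □

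### 2.2. Spatial Branch-and-Bound trees

Let $N\subseteq\mathbb R^{2n}$ be the polyhedron defined by some SBCs, and let $B\subseteq Q^n$ be a box. The standard linear relaxation of (1) imposes $p\in B\cap N$ and replaces each square and each product by a new variable. Squares are bounded by their secants and by tangents, and products by their McCormick envelopes over $B$ [1, Sect. 2.2.1]. Let $U(B)$ be its optimal value, with $U(B)=-\infty$ if it is infeasible. We need two properties.

- **(U1)** For all $i<j$, we have $U(B)\le\max_{p\in B}|p_i-p_j|^2$.
- **(U2)** If a random configuration takes values in $B$ and has its mean in $N$, then $U(B)\ge\min_{i<j}\mathbb E|p_i-p_j|^2$.

For (U1), recall that the McCormick inequalities describe the convex hull of the points $(x_i,x_j,x_ix_j)$ at the four corners of the range of $(x_i,x_j)$. The secants are exact at those corners. So the linearization of $(x_i-x_j)^2$ is at most a convex combination of its corner values, and likewise for $y$. For (U2), assign to each variable the expectation of the monomial it represents.

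An *$\varepsilon$-tree* is a finite binary tree of boxes with root $Q^n$. At each node, the box $B$ may first be shrunk to any sub-box containing $B\cap N$. An internal node is then split into two closed boxes by branching on one coordinate. Each leaf must satisfy $U(B)\le(1+\varepsilon)^2m^2$.

We write $\beta_\varepsilon(N)$ for the least number of leaves of an $\varepsilon$-tree. It measures the work needed to reach relative gap $\varepsilon$, given an optimal incumbent and the best branching choices. The model allows range tightening from the SBCs. It does not include additional cuts, or range tightening from the distance constraints.

## 3. Determining and breaking the symmetries

### 3.1. Signed permutations

Let $C=\{\pm x_i,\pm y_i\mid i\le n\}$ be the set of *signed coordinates*. Each corresponds to a pair $(i,w)$, where $w$ is a side of $Q$: the signed coordinate equals 1 exactly when $p_i\in w$. The $n$ signed coordinates belonging to one side form a *family*.

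Call $S\subseteq C$ a *cover* if it contains no pair $\{f,-f\}$ and, at every $p\in\mathcal G$, some member of $S$ equals 1. Let $R$ be the least number of points that an optimal configuration has on a side. Lemma 1(c) gives $1\le R\le n-1$.

**Lemma 4.** *For $n\ge5$, a set $S\subseteq C$ of size $n+1-R$ is a cover if and only if it lies in one family.*

*Proof.* Sufficiency follows from the definition of $R$. Suppose that $S$ is a cover of this size which does not lie in one family. Let $S_i$ be the set of sides $w$ with $(i,w)\in S$. It contains no two opposite sides, and $\sum_i|S_i|=|S|\le n$. Let $w^*$ be a side occurring most often in $S$, and choose $p\in\mathcal G$ with exactly $R$ points on $w^*$.

No relabelling of $p$ gives every label $i$ a point outside the sides in $S_i$. By the Frobenius–König form of Hall's theorem, there are a set $I$ of labels and a set $J$ of points such that

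$$|I|+|J|=n+1,\qquad J\subseteq\textstyle\bigcup S_i\quad\text{for all } i\in I.$$

Both sets are nonempty. Lemma 2 gives $|J|<n/2+1$, so $|I|>n/2$. Hence $S_i$ is a singleton $\{w\}$ for some $i\in I$, and $J\subseteq w$.

Suppose first that $w\in S_i$ for all $i\in I$. Then $w$ accounts for more than half of $S$, so $w=w^*$ and $|J|\le R$. Thus $|I|\ge|S|$, and $S$ lies in one family, a contradiction.

Therefore $w\notin S_i$ for some $i\in I$. This $S_i$ contains at most one side adjacent to $w$, so $J$ consists of a single corner $w\cap w'$. It follows that $|I|=n$ and $R=1$, and that every $S_i$ is $\{w\}$ or $\{w'\}$, with both occurring. So the only point of $p$ on $w^*$ is a corner determined by $S$ alone. The same argument applies to the mirror image of $p$ which exchanges the ends of $w^*$. This is a contradiction. □

**Theorem 1.** *Let $n=3$ or $n\ge5$. The signed permutations of the $2n$ coordinates which preserve $\mathcal G$ are exactly the elements of $G$. In particular, the solution group of the PECS is $C_2\times S_n$. Both statements fail for $n=2,4$.*

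*Proof.* Let $\Gamma\supseteq G$ be the group of these signed permutations. We first show that $\Gamma$ permutes the four families.

For $n\ge5$, $\Gamma$ maps covers to covers. By Lemma 4, two signed coordinates are in the same family exactly when they lie in a common cover of size $n+1-R\ge2$.

For $n=3$, take expectations over a uniformly random element of one $\Gamma$-orbit in $\mathcal G$. By Lemma 1(c), the abscissae of an optimum are $-1,1,t$ in some order, for some $t$. Invariance under $G$ gives $\mathbb Ex_ix_j=-\frac13$ for $i\ne j$, $\mathbb Ex_i^2\ge\frac23$, and $\mathbb Ex_iy_j=0$ for all $i,j$. So $f,f'$ are distinct members of one family exactly when $\mathbb Eff'=-\frac13$. This condition is $\Gamma$-invariant.

The group $D_4$ induces all eight permutations of the families which commute with negation. After multiplication by an element of $G$, any element of $\Gamma$ therefore fixes every $y_i$ and permutes the $x_i$. Elements of this kind form a normal subgroup of $S_n$. If it is nontrivial, it contains $A_n$, which we now exclude.

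For $n\ge5$, choose two abscissae and two ordinates of an optimum, each pair differing by at most $2/(n-1)$. Since $A_n$ is 2-transitive, some optimum assigns them to the same two points. Then $m^2\le8/(n-1)^2$, which contradicts Lemma 1(a).

For $n=3$, a cyclic shift pairs the middle abscissa with the middle ordinate. The other two points are then opposite corners, so $m\le2$. But $m_3=2(\sqrt6-\sqrt2)>2$ [2].

Hence $\Gamma=G$. The unsigned permutations in $G$ form $C_2\times S_n$.

For $n=2$ the optima consist of two opposite corners, and they are preserved by $(x_1\,x_2)\notin G$. For $n=4$ they consist of the four corners. The permutation $(x_1\,x_2)(x_3\,x_4)\notin G$ sends each optimal vector $x$ to $x$ or $-x$, so it preserves $\mathcal G$. □

### 3.2. Affine maps

We shall show that an affine symmetry must permute the signed coordinates, possibly together with those of one hidden point. The following lemma rules that point out.

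**Lemma 5.** *If $m<1$, there is $p\in\mathcal G$ for which $p_0=-\sum_{i=1}^np_i$ lies outside $Q$ or at distance less than $m$ from some $p_i$.*

*Proof.* Suppose not. Take $p\in\mathcal G$ and let $P=\{p_0,\dots,p_n\}$. These points have sum zero, and any $n$ of them form an optimum. Call two points *neighbours* if their distance is $m$.

Let $a\in P$, and let $w\ne0$ satisfy $a+tw\in Q$ for small $t>0$. We claim that at least two neighbours $b$ of $a$ satisfy $w\cdot(b-a)>0$.

If there is exactly one, call it $b$. If there is none, use Lemma 1(c) to choose $b\in P\setminus\{a\}$ with $b-tw\notin Q$ for all $t>0$. In both cases, deleting $b$ and moving $a$ to $a+tw$ gives an optimum for small $t$. Minus the sum of its points is $b-tw$. In the first case,

$$|(b-tw)-(a+tw)|^2=m^2-4t\,w\cdot(b-a)+4t^2|w|^2<m^2.$$

In the second case $b-tw\notin Q$. Both contradict our assumption, so the claim holds.

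Now let $a$ be the lowest point of $P$ which is not a corner, taking the leftmost in case of a tie. If $a$ is not on the bottom side, the claim gives it two strictly lower neighbours. These must be the bottom corners, which is impossible because $2m<2$.

So $a$ lies in the relative interior of the bottom side. It has two neighbours strictly to its left and two strictly to its right. Any two neighbours subtend an angle of at least $60^\circ$, so the four directions are $0^\circ,60^\circ,120^\circ,180^\circ$. Thus $a-(m,0)\in P$, and by the choice of $a$ this point is a corner. Its neighbours include $a$ and, by the claim, two strictly higher points. Three neighbours do not fit in a right angle. □

In the rest of this subsection $n$ is large.

**Lemma 6.** *Let $q_1,\dots,q_l$ be all, or all but one, of the points of an optimum. Let $c_1,\dots,c_l\in\mathbb R^2$ have sum zero, and put $M=\max_{\pi\in S_l}\sum_i c_i\cdot q_{\pi(i)}$. Then, uniformly in $c\in\mathbb R^{2l}$,*

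$$\|c\|_\infty\le(1+o(1))M,\qquad \|c\|_2^2\le(1+o(1))M\|c\|_\infty+o(1)M^2.$$

*In particular, $\|c\|_2\le2M$.*

*Proof.* Let $I$ index the $k=\lceil n^{2/3}\rceil$ largest values of $\|c_i\|_1$, and let $S$ be the sum of these values. By Lemma 1(b), each corner square of side $n^{-1/8}$ contains more than $k$ of the points. We can therefore assign distinct points $q$ to the indices $i\in I$ so that $c_i\cdot q\ge(1-n^{-1/8})\|c_i\|_1$.

Assign the remaining points uniformly at random. Their centroid is $O(n^{-1/3})$, and $\|\sum_{i\notin I}c_i\|_1\le S$. Their expected contribution is thus $o(1)S$, and so $M\ge(1-o(1))S$.

Finally, $\|c\|_\infty\le S$ and $\|c\|_2^2\le S\|c\|_\infty+n(S/k)^2$, where $n/k^2\to0$. □

Since $\mathcal G=-\mathcal G$, its affine hull is a linear space $E$. An affine map $\Phi$ with $\Phi(\mathcal G)=\mathcal G$ restricts to a bijection of $E$. It fixes the origin, because a bounded set has at most one centre of symmetry. These restrictions form a group $H\le GL(E)$, which is compact because $\mathcal G$ is compact and spans $E$. It acts on the dual space $E^*$ by $hf=f\circ h^{-1}$.

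As is usual for linear symmetry groups [9, 15], we introduce an invariant inner product. Choose a basis of $E$ inside $\mathcal G$, and average the uniform measure on this basis over $H$, using Haar measure. This gives an $H$-invariant probability measure $\mu$ on $\mathcal G$. Put $\langle f,f'\rangle=\int ff'\,d\mu$ for $f,f'\in E^*$, with norm $\|\cdot\|$, and define

$$\sigma=\|x_1\|,\quad \tau=\|\bar x\|,\quad \rho=\langle x_1,x_2\rangle,\quad s^2=\sigma^2-\rho,\quad T=\max_{\mathcal G}\bar x.$$

Invariance under $G$ gives

$$\langle x_i,y_j\rangle=0,\qquad\langle x_i,\bar x\rangle=\tau^2,\qquad \rho=\frac{n\tau^2-\sigma^2}{n-1}, \tag{3}$$

and the corresponding relations with $x$ and $y$ exchanged. By Lemma 1(b),

$$\tau\le T=O(n^{-1/2}),\qquad \sigma^2\to\tfrac13,\qquad s^2\to\tfrac13. \tag{4}$$

In particular, the $4n$ signed coordinates are distinct elements of $E^*$.

Let $Z=\operatorname{span}(\bar x,\bar y)\subseteq E^*$, which may be zero, and let $\Pi$ be the orthogonal projection onto $Z$. A form $\sum c_i\cdot p_i$ with $\sum c_i=0$ is orthogonal to $Z$ and has norm $s\|c\|_2$. Every $f\in E^*$ is the sum of such a form and $\Pi f$.

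The next proposition recognizes signed coordinates from their norm and their maximum on $\mathcal G$.

**Proposition 1.** *For large $n$, if $f\in E^*$ satisfies $\max_{\mathcal G}f\le1$, $\|f\|=\sigma$ and $\|\Pi f\|^2\le n^{-1/2}$, then $f\in C$.*

*Proof.* Write $f=\sum c_i\cdot p_i+\Pi f$ with $\sum c_i=0$. Since $\mathcal G=-\mathcal G$, there is an optimum at which $\Pi f\ge0$. Relabelling does not change this value, so Lemma 6 applies with $M\le1$. By (4),

$$\|c\|_2^2\ge(\sigma^2-n^{-1/2})/s^2\ge1-o(1).$$

Hence $\|c\|_\infty\ge1-o(1)$. Applying an element of $G$, we may assume that the first entry of $c_1$ equals $\|c\|_\infty$.

For $i\ge2$ put $c_i'=c_i+c_1/(n-1)$, so that $\sum_{i\ge2}c'_i=0$. For suitable reals $b,u,v$ we then have

$$f=\lambda x_1+g,\qquad g=by_1+u\bar x+v\bar y+g_0,\qquad g_0=\sum_{i\ge2}c_i'\cdot p_i,$$

where $\lambda=\frac n{n-1}\|c\|_\infty\ge1-o(1)$.

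Let $\theta=1-\lambda$ and $\mathcal G_1=\{p\in\mathcal G\mid x_1=1\}$. On $\mathcal G_1$ we have $g\le\theta$. Averaging over the relabellings of $p_2,\dots,p_n$ removes $g_0$. Using also the reflection $y\mapsto-y$, we obtain

$$u\bar x+|by_1+v\bar y|\le\theta\quad\text{on }\mathcal G_1. \tag{5}$$

By Lemma 1(c), every optimum has a relabelling in $\mathcal G_1$. So each of $\bar x$ and $\bar y$ attains both $T$ and $-T$ there. We now bound the terms of $g$ in turn.

1. By (5), $|u|T\le\theta$. Hence $0\le\theta\le o(1)$, and $|by_1+v\bar y|\le2\theta$ on $\mathcal G_1$.
2. Relabel the optimum of Lemma 3, applying $x\mapsto-x$ where necessary. This gives two elements of $\mathcal G_1$ with the same $\bar y$ whose values of $y_1$ differ by at least 1. Hence $|b|\le4\theta$, and then $|v|T\le6\theta$.
3. On $\mathcal G_1$ we have $g_0\le\theta+\theta+2\theta$. Lemma 6, applied to $p_2,\dots,p_n$, gives $\|g_0\|=s\|c'\|_2\le8\theta$.

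Thus $\|g\|\le19\theta$. Moreover, $|\langle x_1,g\rangle|=|u|\tau^2\le T\theta$ by (3). Expanding $\|f\|^2=\sigma^2$ and using $0\le\lambda\le1$ gives

$$\sigma^2\theta\le\sigma^2(1-\lambda^2)=2\lambda\langle x_1,g\rangle+\|g\|^2\le(2T+361\theta)\theta.$$

Here $\sigma^2\to\frac13$, while $2T+361\theta=o(1)$. So $\theta=0$ for large $n$. Therefore $g=0$ and $f=x_1$. □

**Theorem 2.** *There is $n_0$ such that, for all $n\ge n_0$, every affine map $\Phi:\mathbb R^{2n}\to\mathbb R^{2n}$ with $\Phi(\mathcal G)=\mathcal G$ agrees on $\mathcal G$ with a unique element of $G=D_4\times S_n$.*

*Proof.* Uniqueness holds because the signed coordinates are distinct on $\mathcal G$. Let $\mathcal O\supseteq C$ be the $H$-orbit of $x_1$. If $\mathcal O=C$, every element of $H$ is induced by a signed permutation, and Thm. 1 finishes the proof. We assume $\mathcal O\ne C$ and derive a contradiction in three steps.

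*Step 1: $\mathcal O\setminus C$ is a subset of $Z$ with fewer than $n$ elements.* The Gram matrix of $x_1,\dots,x_n$ has eigenvalues $s^2$ and $n\tau^2$, both $O(1)$ by (4). Hence $\sum_{f\in C}\langle f,e\rangle^2=O(1)$ for every unit vector $e\in E^*$. Let $h\in H$, and apply this to the images under $h^{-1}$ of an orthonormal basis of $Z$. We get

$$\sum_{f\in C}\|\Pi hf\|^2=O(1).$$

Each $hf$ has norm $\sigma$ and maximum 1 on $\mathcal G$. By Prop. 1, $hf\in C$ for all but $O(\sqrt n)$ of the $4n$ forms $f\in C$.

For Haar-random $h$, the law $\nu$ of $hf$ is the same for every $f\in C$. Thus $\nu(C)\ge1-O(n^{-1/2})$. By invariance, all points of $\mathcal O$ have the same mass. So $\mathcal O$ is finite, and

$$|\mathcal O|=4n/\nu(C)=4n+O(\sqrt n).$$

A form outside $Z$ has a nonconstant sequence of coefficients $c_i$, and hence at least $n$ distinct images under $S_n$. As $\mathcal O\setminus C$ is $S_n$-invariant, it lies in $Z$.

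*Step 2: the extra forms are the signed coordinates of $p_0=-\sum p_i$.* Let $z=u\bar x+v\bar y\in\mathcal O\setminus C$. Since $\|z\|=\sigma$, we have $\tau>0$. By transitivity, $z$ and $x_1$ have the same multiset of absolute inner products with the elements of $\mathcal O$.

The form $x_1$ is orthogonal to at least $2n$ of these elements. By Step 1, $z$ is therefore orthogonal to some element of $C$, and (3) gives $uv=0$. The norm of $z$ fixes the absolute value of its nonzero coefficient. Using $D_4$, we conclude that

$$\mathcal O\setminus C=\{\pm\kappa\bar x,\pm\kappa\bar y\},\qquad \kappa=\sigma/\tau>1.$$

The multiset for $z$ contains the nonzero value $\kappa\tau^2$ at least $2n$ times. In the multiset for $x_1$, all but at most four nonzero entries equal $|\rho|$. So $|\rho|=\kappa\tau^2$. By (3) this reads $|n-\kappa^2|=(n-1)\kappa$, whose only solution greater than 1 is $\kappa=n$.

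Put $x_0=-n\bar x$ and $y_0=-n\bar y$. Then

$$\mathcal O=\{\pm x_i,\pm y_i\mid 0\le i\le n\},\qquad \langle x_i,x_j\rangle=\langle y_i,y_j\rangle=-\sigma^2/n\quad(i\ne j).$$

*Step 3: $p_0$ can be exchanged with any other point.* Join two elements of $\mathcal O$ when their inner product is $-\sigma^2/n$. The components are the four families, each enlarged by the index 0. The group $H$ permutes them compatibly with negation. Hence $H=D_4H_0$, where $H_0$ preserves each enlarged family. We regard $H_0$ as a subgroup of $S_{n+1}\times S_{n+1}$, acting on the $x_i$ and on the $y_i$.

The group $H_0$ contains the diagonal copy of $S_n$. Since $H$ is transitive on $\mathcal O$ and $D_4$ preserves indices, each projection of $H_0$ also moves the index 0. Both projections are therefore onto $S_{n+1}$.

The kernel of either projection is then normal in the other factor. A nontrivial kernel would contain $A_{n+1}$, and hence a 3-cycle on $x_1,x_2,x_3$ alone or on $y_1,y_2,y_3$ alone. This contradicts Thm. 1.

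So $H_0$ is the graph of an automorphism of $S_{n+1}$ which fixes $S_n$ pointwise. For $n\ge6$ every automorphism of $S_{n+1}$ is inner and $S_n$ has trivial centralizer in it, so this automorphism is the identity. Thus replacing any point of any optimum by $p_0$ gives another optimum. In particular, $p_0$ always lies in $Q$ at distance at least $m$ from every $p_i$. This contradicts Lemma 5. □

### 3.3. Nested SBCs

The three families of SBCs in [1] are as follows.

1. *Weak:* $x_1\le x_i$ for all $i$.
2. *Strong:* $x_1\le\dots\le x_n$.
3. *Mixed:* the indices are cut into consecutive blocks of length $L\le n/2$, the last possibly shorter. The abscissae are sorted within each block, and the first points of the blocks are sorted by ordinate.

We alternate the two coordinates recursively instead. For a nonempty index interval $I=\{a,\dots,b\}$, define its *pivot* $v(I)=\lfloor(a+b)/2\rfloor$ and its children

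$$I^-=\{a,\dots,v(I)-1\},\qquad I^+=\{v(I)+1,\dots,b\}.$$

Start with $\{1,\dots,n\}$ at depth 0, and recurse on the nonempty children. The *nested SBCs* are

$$\begin{aligned}
x_i\le x_{v(I)}\ \ (i\in I^-),\quad x_{v(I)}\le x_i\ \ (i\in I^+)&\qquad\text{for $I$ of even depth},\\
y_i\le y_{v(I)}\ \ (i\in I^-),\quad y_{v(I)}\le y_i\ \ (i\in I^+)&\qquad\text{for $I$ of odd depth},
\end{aligned}\tag{6}$$

together with the centroid constraints $0\le\bar y\le\bar x$, which are of the kind used in [7].

**Theorem 3.** *For every $n\ge2$, the nested SBCs are equivalent to at most $4n$ linear inequalities. Every configuration is mapped to a solution of them by some element of $G$. This element is unique if the abscissae are distinct, the ordinates are distinct, and the centroid is on no symmetry axis of $Q$. In particular, the nested SBCs give a narrowing.*

*Proof.* Choose a symmetry of $Q$ which puts the centroid in the required sector. Sort the points by abscissa. Allocate the first $|I^-|$ of them to the child $I^-$ of the root, the next one to the pivot, and the rest to $I^+$. Continue in each child with the other coordinate. This labelling satisfies (6) and does not move the centroid. Under the stated conditions, every choice is forced.

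For each index $i$, consider the bounds in (6) coming from intervals in which $i$ is not the pivot. They are of four types: upper or lower, on $x_i$ or on $y_i$. Keep only the deepest bound of each type. This leaves at most $4(n-1)+2$ inequalities in all.

The other bounds follow by induction on the depth at which $i$ is a pivot. For example, suppose that $x_i\le x_{v(I)}$ was dropped in favour of $x_i\le x_{v(J)}$. Then $v(J)\in I^-$, and $v(J)$ is a pivot at a smaller depth than $i$. So $x_{v(J)}\le x_{v(I)}$ is implied by induction. □

As with any closed fundamental domain, a configuration with ties may keep several copies on the boundary.

## 4. Why nested SBCs give small trees

Fix $0<\varepsilon\le1/10$ and let $n\ge36/\varepsilon^2$. Choose the integer $j\ge0$ so that $t=n/4^j$ satisfies $36/\varepsilon^2\le t<144/\varepsilon^2$. The first lemma shows that a node can be closed by looking at a bounded number of points.

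**Lemma 7.** *Suppose that the box at a node confines more than $t-2$ points to a common axis-parallel square of side $\ell=2^{1-j}$. Then the node can be completed to a subtree of an $\varepsilon$-tree with at most $K_\varepsilon=2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ leaves.*

*Proof.* Select $k$ of these points, with $t-2<k\le t$. Lemma 1(a) gives $2\ell^2/(\sqrt3m^2)\le t$, and so $\ell/m\le\sqrt t$. By (2), a subset of the square with pairwise distances at least $(1+\varepsilon/2)m$ has size at most

$$\frac t{1+\varepsilon}+2\sqrt t+1\le t-\frac{\varepsilon t}2+2\sqrt t+1\le t-\sqrt t+1\le t-2.$$

By branching, divide the range of each of the $2k$ selected coordinates into at most $\lceil6\sqrt t/\varepsilon\rceil$ intervals of length at most $\varepsilon m/6$. In a resulting box, each selected point stays within $\varepsilon m/4$ of the centre of its cell. Two of the $k$ centres are closer than $(1+\varepsilon/2)m$. By (U1), the box is a valid leaf. There are at most $\lceil6\sqrt t/\varepsilon\rceil^{2t}$ boxes. □

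The second lemma is a geometric form of the adversary argument in [11]. Put $\Delta=1.11\,m$.

**Lemma 8.** *Let $A_1,\dots,A_n$ be subsets of a finite set of sites in $Q$ with pairwise distances at least $\Delta$, and suppose that $\prod_iA_i\subseteq N$. Let $M\ge60$ be an integer. If every $A_i$ either has at least $2M$ elements or is a singleton disjoint from the other sets, then $\beta_\varepsilon(N)\ge2^M$.*

*Proof.* For $k\ge0$, call a node *$k$-good* if its box contains a product of subsets $A_i'\subseteq A_i$, each of which either has at least $M+k$ elements or is a singleton disjoint from the others. The root is $M$-good. Shrinking a box preserves the property, because the product lies in $N$.

At a $k$-good node, choose the $p_i\in A_i'$ independently and uniformly. Two given points coincide with probability at most $1/M$. By (U2),

$$U(B)\ge(1-1/M)\Delta^2>1.21\,m^2,$$

so the node is not a leaf.

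Suppose that $k\ge1$ and that the node branches on a coordinate of $p_i$. If $A_i'$ lies on one side of the split, the corresponding child is $k$-good. Otherwise both children are $(k-1)$-good: replace $A_i'$ by one of its sites on the required side, and delete that site from the other sets. By induction on the size of the subtree, a $k$-good node has at least $2^k$ leaves below it. □

**Theorem 4.** *Fix $0<\varepsilon\le1/10$. In the model of Sect. 2.2, the following hold as $n\to\infty$.*

(a) *The nested SBCs satisfy $\beta_\varepsilon\le K_\varepsilon n$.*

(b) *Every polyhedron $N$ meeting every $G$-orbit in $Q^n$ satisfies $\beta_\varepsilon(N)=\Omega(n)$.*

(c) *The weak SBCs satisfy $\beta_\varepsilon=2^{\Theta(n)}$. The strong SBCs, and the mixed SBCs with $L=1$, satisfy $\beta_\varepsilon=2^{\Theta(\sqrt n)}$.*

(d) *The mixed SBCs satisfy $\beta_\varepsilon=2^{\Omega(\sqrt n+n/L)}$, uniformly for $2\le L\le n/2$.*

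*Proof.* (a) At each node we maintain an index interval $I$ and a rectangle containing its points. We start with $\{1,\dots,n\}$ and $Q$.

Branch at the midline of the rectangle, on $x_{v(I)}$ at even depths and on $y_{v(I)}$ at odd depths. In the lower child, range tightening with (6) confines the points of $I^-$ to the lower half in that coordinate. In the upper child, it confines the points of $I^+$ to the upper half.

Since $|I^\pm|+2\ge(|I|+2)/2$, after $2j$ levels more than $t-2$ points are confined to a square of side $2^{1-j}$. There are at most $4^j\le n$ such nodes, and Lemma 7 applies to each.

(b) Let $D=\{z\in Q\mid(z,\dots,z)\in N\}$. Its eight images under $D_4$ cover $Q$, so its area is at least $\frac12$. Each configuration $(z,\dots,z)$ with $z\in D$ belongs to some leaf.

Suppose that one leaf contains the configurations given by $z,z'\in D$. Choose the $p_i$ independently and uniformly in $\{z,z'\}$. The mean configuration lies in $N$ by convexity, so (U2) gives $|z-z'|^2/2\le(1+\varepsilon)^2m^2$. Each leaf therefore accounts for a part of $D$ of area $O(m^2)=O(1/n)$.

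(c) The mixed SBCs with $L=1$ are the strong SBCs with the axes exchanged, so we treat the weak and strong cases.

For the upper bounds, suppose that $k$ points are confined to a rectangle. Branching on each of them at a midline adds depth at most $k$, and leaves at least $\lceil k/2\rceil$ of them in one half. We keep exactly that many and repeat. After $j$ halvings in $x$ and then $j$ in $y$, Lemma 7 applies. The total depth is $O(n)$.

With the strong SBCs, each halving in $x$ needs only one branching, on the median of the current range of indices. The total depth is then $O(j+n/2^j)=O(\sqrt n)$.

For the lower bounds, take as sites a $g\times g$ grid of spacing $\Delta$ in $Q$, where $g=\lfloor2/\Delta\rfloor+1$. Since $\sqrt3/(2\cdot1.11^2)>0.702$, Lemma 1(a) gives $g^2\ge0.7n$ for large $n$. For the strong SBCs, let every $A_i$ be the first column. For the weak SBCs, let $A_1$ be one site of the first column, and let every other $A_i$ consist of all the remaining sites. Lemma 8 gives both bounds.

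(d) Use the same grid and put $q=\lfloor g/4\rfloor$. The first $g-q$ columns contain at least $0.52n$ sites, and there are at most $\lceil n/2\rceil$ blocks. Give the first points of the blocks distinct single sites in these columns, in order of nondecreasing ordinate.

If $L-1\le q$, choose among the last $q$ columns $L-1$ consecutive groups of $\lfloor q/(L-1)\rfloor$ columns each. Give the $(k+1)$-th point of every block all the sites of the $k$-th group. If $L-1>q$, give all the remaining points the last column.

Every choice of sites satisfies the mixed SBCs. Every non-singleton set has at least

$$g\max\{1,\lfloor q/(L-1)\rfloor\}=\Omega(\sqrt n+n/L)$$

elements, so Lemma 8 applies. □

Lemma 8 also gives $\beta_\varepsilon(N)=2^{\Omega(\sqrt n)}$ whenever $N$ contains $\Sigma^n$ for a unit segment $\Sigma\subseteq Q$: take sites at spacing $\Delta$ along $\Sigma$. This covers sorting along any single direction, even when combined with constraints which hold whenever all points lie in a given quadrant. Indeed, that quadrant contains a unit segment orthogonal to the sorting direction. The order, bound and centroid constraints of [4, 5, 7] are all of this kind.

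## 5. Conclusion

For $n=3$ and $n\ge5$, the group found in [1] from the formulation is the whole solution group. For large $n$, the set of optimal packings has no affine symmetries beyond $D_4\times S_n$, so no affine change of variables can reveal any others. We leave open whether Thm. 2 holds for every $n\ge5$.

The way this group is broken has a large effect on sBB. In the model of Sect. 2.2, at a fixed relative gap of at most 10%, the nested SBCs reduce the smallest tree from $2^{\Omega(\sqrt n)}$ leaves to the optimal order $n$. This is an asymptotic statement with a large constant $K_\varepsilon$, and we have not tested the constraints computationally.
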